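# A Nearly Tight Lower Bound for Deterministic Learning of Coarse Correlated Equilibria in Large Multi-Player Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic variants of Regret Matching (RM) drive average regret to zero at rate $O(1/T)$ in multi-player general-sum games. However, their constants grow with the number of players $n$. One might hope to remove this growth by sharing information between players, reweighting the iterates, or returning something other than an average. We prove that no deterministic algorithm can do so. For every $n\ge2$ and every sufficiently large $T$, a deterministic algorithm that makes $T$ exact gradient evaluations misses coarse correlated equilibrium (CCE) by
$$\Omega\!\left(\frac{\min\{n,T\}}{T^{3/2}\sqrt{\log T}}\right)$$
in some game with payoffs in $[-1,1]$ and $T^{22}$ actions per player. The algorithm may be centralized and may output any distribution over joint actions. Hedge and a parameter-free centralized algorithm together match this bound up to logarithmic factors. Hence, for small $\varepsilon$ and at least $\varepsilon^{-44}$ actions per player, the deterministic gradient complexity of an $\varepsilon$-CCE is $\tilde\Theta(\min\{\varepsilon^{-2},(n/\varepsilon)^{2/3}\})$. The lower bound does not cover randomized algorithms.

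## 1 Introduction

Large games are usually solved by evaluating the players' loss gradients repeatedly and feeding them to a regret minimizer, such as RM (Hart and Mas-Colell, 2000) or Hedge (Freund and Schapire, 1997). In a general-sum game, the average play then approaches a CCE at rate $O(1/\sqrt T)$. For Hedge, the constant does not depend on the number of players.

Much effort has gone into improving this rate. Meng et al. (2026) introduced MI-SPRM$^+$, a parameter-free RM variant whose weighted average social regret is $O(1/T)$ in multi-player general-sum games. It departs from ordinary self-play in two ways. The players pool their information in a common test, which adjusts the regret domain. The outcome of that test also sets the weights of the returned average.

These two freedoms raise a question that lower bounds on ordinary regret cannot answer. *If the players may pool everything they observe and choose the output freely, how many gradient evaluations does a multi-player game require?* In two-player zero-sum games, such freedom is known to help: the optimal rate is $\tilde\Theta(T^{-3/2})$ (Karmarkar et al., 2026; Kornowski and Shamir, 2026). For $n$ players with $D$ actions each, self-play achieves $O(\sqrt n\log D/T)$ (Soleymani and Piliouras, 2026). These results leave open whether a centralized algorithm has to pay anything for additional players.

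We answer the question for deterministic algorithms, up to logarithmic factors, when $D$ is at least a fixed power of $T$. Our main result is a lower bound with two regimes:

- For $T\le n$, the error is $\tilde\Omega(1/\sqrt T)$, so Hedge is already nearly optimal.
- For $T\ge n$, the error is $\tilde\Omega(n/T^{3/2})$, a factor of $n$ above the two-player rate.

The proof also bounds the social regret, which is the quantity that Meng et al. control. To show that the second regime is tight, we include a parameter-free algorithm that, like MI-SPRM$^+$, shrinks a shared regret domain monotonically. Throughout, we count gradient evaluations and make no claim about running time.

## 2 Related Work

**Fast regret minimization.** Smooth RM$^+$ variants attain $O(1/T)$ in zero-sum games with a tuned step size (Farina et al., 2023). Meng et al. (2026) and Zhang et al. (2025) removed the tuning. In general-sum games, cumulative individual regret was reduced to $T^{1/4}$ (Syrgkanis et al., 2015), then to powers of $\log T$ (Daskalakis et al., 2021; Farina et al., 2022; Soleymani et al., 2025), and then to a constant (Liu et al., 2026; Soleymani and Piliouras, 2026). All of these methods are deterministic, so our lower bound applies to them.

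**Query complexity.** The closest work is that of Kornowski and Shamir (2026), who prove that deterministic algorithms need $\tilde\Omega(\varepsilon^{-2/3})$ gradient evaluations in two-player zero-sum games. Karmarkar et al. (2026) match this bound, and Wu and Fang (2026) extend it to randomized algorithms. Tsuchiya (2026) treats the dependence on the number of actions. These results concern two players. Lower bounds that grow with $n$ are known for queries of pure profiles (Babichenko and Barman, 2015; Hart and Nisan, 2018). They do not transfer to our model, where one query averages exponentially many payoffs exactly.

**Borrowed techniques.** Our lower bound uses a resisting oracle (Nemirovski and Yudin, 1983) and a bilinear chain of the kind used by Kornowski and Shamir. The new work lies in running about $n$ such chains consecutively in one game, while keeping the payoffs bounded and the answers exact.

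The matching algorithm combines several known ideas:

- regret vectors used as cuts (Papadimitriou and Roughgarden, 2008);
- projection onto nested level sets (Lemaréchal et al., 1995; Warmuth et al., 2006);
- a barrier on each player's mass (Farina et al., 2022; Soleymani et al., 2025);
- square-root coordinates (Soleymani and Piliouras, 2026);
- rank-one model updates (Broyden, 1965), amortized over dyadic scales in the spirit of Karmarkar et al. (2026).

## 3 Preliminaries

**Multi-player general-sum normal-form games.** Player $i\in\{1,\dots,n\}$ has an action set $\mathcal A_i$ of size $D$ and a payoff $u_i:\mathcal A\to\mathbb R$, where $\mathcal A=\prod_i\mathcal A_i$. Payoffs extend to distributions by expectation. For a distribution $\sigma$ on $\mathcal A$, we write $\sigma_{-i}$ for its marginal on the other players. A profile $x$ of mixed strategies is identified with its product distribution. Its instantaneous regret vector is
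$$F(x)_{i,a}=u_i(a,x_{-i})-u_i(x),\qquad\text{so that}\qquad\langle x_i,F(x)_i\rangle=0.\tag{1}$$

**Coarse correlated equilibrium (CCE).** Let
$$\mathrm{Reg}_i(\sigma)=\max_{a\in\mathcal A_i}u_i(a,\sigma_{-i})-u_i(\sigma).$$
The distribution $\sigma$ is an $\varepsilon$-CCE if $\max_i\mathrm{Reg}_i(\sigma)\le\varepsilon$. Its social regret is $\sum_i\mathrm{Reg}_i(\sigma)$. When $\sigma$ is a weighted mixture of the profiles played, these are the usual weighted average regrets.

**Gradient queries.** A query is a profile $x$. The answer is the list of exact values $u_i(a,x_{-i})$ for all $i$ and $a$, which is the negative of the loss gradient. Our lower bound also allows *correlated* queries, in which any distribution $\sigma$ is submitted and all values $u_i(a,\sigma_{-i})$ are returned.

**Deterministic algorithms.** A deterministic $T$-query algorithm chooses each query as an arbitrary function of the previous answers. After $T$ answers, it outputs a distribution on $\mathcal A$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of logarithms of $n$, $D$, $T$ and $1/\varepsilon$.

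## 4 Our Lower Bound

We first design a game whose actions are *labels*, meaning long vectors of signs. We then compress it to polynomially many actions. The following outline ignores logarithmic factors.

**One stage.** Take $N$ players with labels $\xi_j\in\{\pm1\}^k$, and let $S=N^{-1/2}\sum_j\xi_j$. Pay player $j$ roughly $\xi_j^\top JS/\sqrt k$, where $J$ is skew-symmetric and tridiagonal. Coordinate $t+1$ affects a gradient only after the other players have biased coordinate $t$. Each query therefore uncovers one coordinate. Until half of the coordinates are uncovered, a deviation with bias $(Nk)^{-1/2}$ per coordinate gains about $N^{-1/2}k^{-3/2}$ per player.

**Many stages.** This bias is small enough for one mixed strategy to carry it in about $N$ stages at once. To force the stages to be solved in order, we use two groups of players and let each group's progress select the stage that the other group plays. Then $T\approx Nk$, and the gain is $N/T^{3/2}$.

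**Bounded payoffs.** The payoff above can be large. Truncating it destroys the gain, and a truncated payoff can leak hidden coordinates. We split $J$ into two matchings and give each a smooth penalty that restores the gain at every profile. Each matching has a symmetry that prevents the leak.

**Few actions and exact answers.** Each of $T^{22}$ actions receives a random label. The adversary stops revealing the label of any action on which the queries concentrate. The remaining discrepancies are tiny, and a small change to the payoffs removes them exactly.

**Theorem 4.1.** *[Proved in Section A.] There are absolute constants $c>0$ and $T_0$ with the following property. Let $n\ge2$, $T\ge T_0$ and $D\ge T^{22}$. For every deterministic $T$-query algorithm, even one with correlated queries, there is an $n$-player game with $D$ actions per player and payoffs in $[-1,1]$ in which the output $\sigma$ satisfies*
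$$\max_i\mathrm{Reg}_i(\sigma)\ge\frac{c\min\{n,T\}}{T^{3/2}\sqrt{\ln T}},\qquad\sum_i\mathrm{Reg}_i(\sigma)\ge\frac{c\min\{n,T\}^2}{T^{3/2}\sqrt{\ln T}}.$$

**Discussion.** Take $T=n$ large and $D=n^{22}$. Any deterministic guarantee of the form $C/T$ then needs $C=\Omega(\sqrt{n/\ln n})$ for individual regret and $C=\Omega(n^{3/2}/\sqrt{\ln n})$ for social regret. Thus the factor $\sqrt n$ of Soleymani and Piliouras (2026) is necessary up to logarithms, even with full communication and arbitrary outputs. For $T_0\le T\le n$ and $D=T^{22}$, no deterministic algorithm improves on the guarantee of Hedge by more than a factor $O(\ln T)$.

Some condition on $D$ is unavoidable, because $D^n$ queries reveal the whole game. We have not optimized the exponent 22. Determinism is used in an essential way, since the game is built in response to the queries.

## 5 A Matching Algorithm

We now describe *Shrinking-Domain Regret Matching* (SD-RM). As in RM, the strategies are the normalized blocks of a nonnegative vector. The notation of this section and Section B is independent of that in Section A.

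Let $d=nD$, $\Lambda=\ln(8d)$ and $p=1-1/\Lambda$. On the probability simplex $\Theta\subset\mathbb R^d$, whose blocks $\theta_i$ are indexed by the players, define the convex function
$$\Psi(\theta)=\sum_a\theta_a\ln\theta_a-\frac{\mathrm e\Lambda}{n}\sum_i\ln\sum_{a\in\mathcal A_i}\theta_a^p .$$
Let $\mathcal Q$ be the set of profiles queried so far, and put
$$\mathrm{val}=\max_{\theta\in\Theta}\min_{x\in\mathcal Q}\langle\theta,F(x)\rangle .$$
By the minimax theorem, some mixture of the profiles in $\mathcal Q$ has maximum regret $\mathrm{val}$. This mixture is the current output.

Products and square roots of vectors are taken coordinatewise. For $z\in\mathbb R^d$, let $x(z)_i=z_i^2/\|z_i\|_2^2$, taken to be uniform if $z_i=0$. For an integer $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. Let $P(t)$ be the set of positive integers among $t,t^-,t^{--},\dots$.

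---

**Algorithm 1** SD-RM

1. Query the uniform profile.
2. Stop if $\mathrm{val}\le0$. Otherwise set the level $\rho=\mathrm{val}/4$.
3. For $L=1,2,\dots$, set $K=2^L$, $r=14\Lambda L/K$, $\alpha_0=\rho/(4r)$ and $W_1=\dots=W_K=0\in\mathbb R^{d\times d}$, and run Steps 4–9 for $t=1,\dots,K$.
4. Let $\theta$ minimize $\Psi$ over the regret domain $\{\theta\in\Theta:\langle\theta,F(x)\rangle\ge\rho\ \ \forall x\in\mathcal Q\}$.
5. For $a\in\mathcal A_i$, put $\lambda_a=\|\theta_i\|_1$ and $\omega_a=\lambda_a+1/n$. Put $z=\sqrt{\theta/\lambda}$ and query $F^0=F(x(z))$.
6. Let $M'=\sum_{s\in P(t)}W_s$. Obtain $M$ by projecting each row $a$ of $M'$ onto the Euclidean ball of radius $\alpha_0\sqrt{\theta_a/(nr)}$. Add $(M-M')/|P(t)|$ to $W_s$ for each $s\in P(t)$.
7. With $\|v\|_\omega^2=\sum_a\omega_av_a^2$, find $\alpha\ge\alpha_0$ and $v$ such that
$$(\alpha\omega-\lambda F^0)v=\lambda zF^0+\sqrt\lambda\,(Mv),\qquad\alpha\omega\ge\lambda F^0,\qquad\|v\|_\omega^2\le r,\tag{2}$$
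and either $\|v\|_\omega^2=r$ or $\alpha=\alpha_0$.
8. Query $F^1=F(x(z+v))$ and put $q=\sqrt\theta\,(F^1-F^0)-Mv$. If $\|q\|_2\ge\rho/(8\sqrt r)$, add $qv^\top/(nr|P(t)|)$ to $W_s$ for each $s\in P(t)$.
9. If $\mathrm{val}\le2\rho$, return to Step 2.

---

**Theorem 5.1.** *[Proved in Section B.] Suppose that each player's payoffs lie in an interval of length $\Delta$. For every $\varepsilon\in(0,\Delta]$, the output of SD-RM is an $\varepsilon$-CCE after $O(y\ln^{5/3}y)$ gradient queries, where $y=\ln(8nD)\,(n\Delta/\varepsilon)^{2/3}$. The algorithm uses neither $\varepsilon$ nor $\Delta$.*

**Corollary 5.2.** *Let $n\ge2$, let $\varepsilon$ be below an absolute constant, and let $D\ge\varepsilon^{-44}$. For payoffs in $[-1,1]$, the deterministic gradient complexity of finding an $\varepsilon$-CCE is $\tilde\Theta(\min\{\varepsilon^{-2},(n/\varepsilon)^{2/3}\})$.*

*Proof.* Hedge needs $O(\varepsilon^{-2}\ln D)$ queries, and Theorem 5.1 gives the other upper bound. For the lower bound, apply Theorem 4.1 with
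$$T=\left\lfloor c'\min\{\varepsilon^{-2},(n/\varepsilon)^{2/3}\}/\ln(1/\varepsilon)\right\rfloor$$
for a small absolute constant $c'$. ∎

## 6 Conclusions

For games with sufficiently many actions, we have determined the best deterministic rate of convergence to a CCE up to logarithmic factors. It is $T^{-1/2}$ during the first $n$ gradient evaluations and $nT^{-3/2}$ afterwards. Whether randomization improves the dependence on $n$, and what happens with few actions, are not settled here.

## References

- Y. Babichenko and S. Barman (2015). Query complexity of correlated equilibrium. *ACM TEAC*.
- C. Broyden (1965). A class of methods for solving nonlinear simultaneous equations. *Math. Comp.*
- C. Daskalakis, M. Fishelson and N. Golowich (2021). Near-optimal no-regret learning in general games. *NeurIPS*.
- G. Farina, I. Anagnostides, H. Luo, C.-W. Lee, C. Kroer and T. Sandholm (2022). Near-optimal no-regret learning dynamics for general convex games. arXiv:2206.08742.
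- G. Farina, J. Grand-Clément, C. Kroer, C.-W. Lee and H. Luo (2023). Regret Matching$^+$: (In)stability and fast convergence in games. *NeurIPS*.
- Y. Freund and R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- S. Hart and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*.
- S. Hart and N. Nisan (2018). The query complexity of correlated equilibria. *Games Econ. Behav.*
- I. Karmarkar, L. O'Carroll and A. Sidford (2026). Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
- G. Kornowski and O. Shamir (2026). The oracle complexity of simplex-based matrix games. arXiv:2412.06990, revised version.
- C. Lemaréchal, A. Nemirovskii and Y. Nesterov (1995). New variants of bundle methods. *Math. Programming*.
- M. Liu, G. Farina and A. Ozdaglar (2026). Constant individual regret in general games. arXiv:2608.31166.
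- L. Meng, Y. Zhang, S. Yang, W. Li, T. Ding and Y. Gao (2026). A faster parameter-free regret matching algorithm.
- A. Nemirovski and D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- C. Papadimitriou and T. Roughgarden (2008). Computing correlated equilibria in multi-player games. *JACM*.
- A. Soleymani and G. Piliouras (2026). Multiplicative optimism for constant regret in games. arXiv:2609.21976.
- A. Soleymani, G. Piliouras and G. Farina (2025). Faster rates for no-regret learning in general games via cautious optimism. arXiv:2503.24340.
- V. Syrgkanis, A. Agarwal, H. Luo and R. Schapire (2015). Fast convergence of regularized learning in games. *NeurIPS*.
- T. Tsuchiya (2026). Minimax optimal regret in matrix games. arXiv:2611.31149.
- M. Warmuth, J. Liao and G. Rätsch (2006). Totally corrective boosting algorithms that maximize the margin. *ICML*.
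- W. Wu and C. Fang (2026). Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095.
- B. H. Zhang, I. Anagnostides and T. Sandholm (2025). Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407.

## A Proof of Theorem 4.1

Throughout this section, $T$ is sufficiently large and $\tau=T^{-40}$.

In a *label game* $U$, player $i$ chooses $\xi_i\in\{\pm1\}^K$. Given a distribution $\pi$ on labels, the total gain from deviating to $\pi$ is
$$\mathcal R_U(\xi)=\sum_i\big(\mathbb E_{\xi'\sim\pi}U_i(\xi',\xi_{-i})-U_i(\xi)\big).$$
This quantity is linear in $U$. We write $\xi_i[I]$ for the restriction of a label to a set $I$ of coordinates. Unless stated otherwise, random labels are independent and uniform.

**Definition A.1.** A *$(T,\gamma)$-chain* is a label game with $n'\le T$ players, $K\le4T$ coordinates and payoffs in $[-1,1]$. It comes with a distribution $\pi$, coordinate sets $\emptyset=I_0\subset\dots\subset I_T$, and a set of *typical* labels of probability at least $1-\tau$. These must satisfy three conditions.

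- **(C1)** The density $\varrho$ of $\pi$ with respect to the uniform distribution has $\mathbb E\varrho^2\le T$.
- **(C2)** For every $i$ and $0\le t<T$, there is a $[-1,1]$-valued function $V_{i,t}$ of $\xi_i[I_{t+1}]$ and $\xi_{-i}[I_t]$ such that, whenever $\xi_i$ is typical,
$$\big|\mathbb E[U_i\mid\xi_i,\xi_{-i}[I_t]]-V_{i,t}\big|\le\tau.$$
- **(C3)** There is a set $\mathcal E$ of label profiles that has probability at most $\tau$ and depends only on coordinates outside $I_T$. Every profile $\xi\notin\mathcal E$ of typical labels has $\mathcal R_U(\xi)\ge n'\gamma$.

The theorem follows from two lemmas.

**Lemma A.2.** *[Proved in Section A.1.] Suppose that a $(T,\gamma)$-chain with $n'$ players and $0<\gamma\le1$ exists. For every deterministic algorithm with $T$ correlated queries, there is an $n'$-player game with $T^{22}$ actions per player and payoffs in $[-1,1]$ in which the output has social regret at least $n'(\gamma-11T^{-2})/2$.*

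**Lemma A.3.** *[Proved in Section A.2.] There are an absolute integer $C_0$ and an absolute constant $c_1>0$ such that, for every integer $N$ with $C_0\le N\le T/2$, there is a $(T,\gamma)$-chain with $2N$ players and $1\ge\gamma\ge c_1N/(T^{3/2}\sqrt{\ln T})$.*

*Proof of Theorem 4.1.* We may duplicate actions, and we may add players who have payoff zero and affect no one. An algorithm for the enlarged game can be simulated query by query, and the added players have regret zero.

If $n\ge2C_0$, apply the two lemmas with $N=\lfloor\min\{n,T\}/2\rfloor$. For large $T$, the social regret is at least $N\gamma/2$. One of the $2N$ active players therefore has regret at least $\gamma/4$.

If $n<2C_0$, we use Theorem 5.1 of Kornowski and Shamir (2026) for the $\ell_1$ ball. It concerns deterministic algorithms that make $T$ queries $(p,w)\mapsto(Aw,p^\top A)$. For each such algorithm, it provides a matrix $A$ with entries in $[-1,1]$ and $O(T^3)$ rows and columns such that
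$$\max_{\|w\|_1\le1}\min_l(Aw)_l=\Omega(T^{-3/2}/\sqrt{\ln T}),$$
while the returned vector has $\min_l(Aw)_l\le0$. In the zero-sum game with matrix $[A,-A]$, the social regret of a distribution equals the duality gap of its marginals. Both bounds follow because $n$ is bounded. ∎

### A.1 Proof of Lemma A.2

Put $D=T^{22}$, $\delta=T^{-4}$ and $\eta=T^{-10}$. Draw a table $\Xi$ that contains an independent uniform label $\Xi_i(a)$ for every player $i$ and action $a$. For a joint action $a$, write $\Xi(a)$ for its label profile. If the algorithm is undefined on some sequences of answers, extend it arbitrarily. All choices below are made by fixed rules.

**The adversary.** Initially every action is *live* and nothing is revealed. In round $t\le T$, the algorithm submits $\sigma^t$.

Let $\mathcal V_i^t$ be the span of $\sigma^1_{-i},\dots,\sigma^t_{-i}$, with the $\ell_1$ norm, and let $\mathcal V_i^0=\{0\}$. By Auerbach's lemma, $\mathcal V_i^t$ has a basis of unit vectors in which every element $v$ has coefficients of absolute value at most $\|v\|_1$. Choose such a basis for each $i$.

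*Freeze* a live action $a_j$ if some basis vector $\nu$ of some $\mathcal V_i^t$, $i\ne j$, gives $|\nu|$-mass more than $\eta$ to the profiles containing $a_j$. Then reveal the coordinates $I_t\setminus I_{t-1}$ of all actions that are still live. After the algorithm outputs $\sigma$, a final round $T+1$ reveals all remaining coordinates of the live actions. At most $T^3$ basis vectors are ever used, so each player has at most $T^{13}$ frozen actions.

Let $\mathcal F_t$ be the information revealed by the end of round $t$, and set
$$u_i^t(a)=\mathbb E[U_i(\Xi(a))\mid\mathcal F_t].$$
For each $i$ and $a_i$, let $\psi_i^t(a_i,\cdot)$ be a function of least supremum norm that has the same integral as $(u_i^{t-1}-u_i^t)(a_i,\cdot)$ against every element of $\mathcal V_i^{t-1}$. Define
$$\tilde u^t=\tfrac12\,(u^t+\psi^1+\dots+\psi^t).$$
Query $t$ is answered according to $\tilde u^t$. By construction, $\tilde u^t$ and $\tilde u^{t-1}$ give identical answers to the first $t-1$ queries. Hence the algorithm, run on the fixed game $\tilde u^{T+1}$, outputs $\sigma$.

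We show that each of the following three events has probability $1-o(1)$ as $T\to\infty$.

**The corrections are small.** Fix $t\le T$, a player $i$, an action $a_i$, and a basis vector $\nu$ of $\mathcal V_i^t$, specified by its index. Both $\nu$ and the set of actions live after round $t$ are determined by the coordinates $I_{t-1}$ of the table. Put
$$X=\sum_{a_{-i}}\nu(a_{-i})\,U_i(\Xi(a)),\qquad\hat X=\sum_{a_{-i}}\nu(a_{-i})\,V_{i,t-1}(\Xi(a)).$$
Let $\mathcal G$ be generated by the coordinates $I_{t-1}$ of the table, all labels of player $i$, and all labels of the actions live after round $t$. Then $\mathcal F_{t+1}\subseteq\mathcal G$. Set $Y=\mathbb E[X\mid\mathcal G]-\hat X$, so that $|Y|\le2$.

Condition on the coordinates $I_{t-1}$ and on player $i$'s labels. This fixes $\hat X$. If $\Xi_i(a_i)$ is typical, (C2) shows that the conditional mean of $Y$ is at most $\tau\le\delta$ in absolute value.

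Under this conditioning, $Y$ is a function of the independent remaining labels of the other players' live actions. Changing one such label changes $Y$ by at most twice the $|\nu|$-mass of that action. These masses are at most $\eta$, and they sum to at most one for each player. The squared changes therefore sum to at most $4T\eta$. McDiarmid's inequality gives
$$\Pr(|Y|>2\delta)\le\tau+2\exp\!\big(-\delta^2/(2T\eta)\big)=\tau+2\mathrm e^{-T/2}.$$

The variable $\hat X$ depends only on the coordinates $I_t$ of the table. Round $t+1$ reveals coordinates outside $I_t$, at positions determined by $\mathcal F_t$. Hence $\mathbb E[\hat X\mid\mathcal F_{t+1}]=\mathbb E[\hat X\mid\mathcal F_t]$, and
$$\begin{aligned}\big|\langle\nu,(u_i^{t+1}-u_i^t)(a_i,\cdot)\rangle\big|&=\big|\mathbb E[Y\mid\mathcal F_{t+1}]-\mathbb E[Y\mid\mathcal F_t]\big|\\&\le4\delta+2\sum_{s=t}^{t+1}\Pr(|Y|>2\delta\mid\mathcal F_s).\end{aligned}$$
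There are at most $T^{25}$ choices of $(t,i,a_i,\nu)$. By Markov's inequality, with probability $1-o(1)$ the right-hand side is at most $5\delta$ for all of them.

On this event, integration against $(u_i^{t+1}-u_i^t)(a_i,\cdot)$ is a functional of norm at most $5T\delta$ on $\mathcal V_i^t$. The Hahn–Banach theorem gives $\|\psi^{t+1}\|_\infty\le5T\delta$. Since $\psi^1=0$,
$$\|\psi^1+\dots+\psi^{T+1}\|_\infty\le5T^{-2}.\tag{3}$$
In particular, the payoffs of $\tilde u^{T+1}$ lie in $[-1,1]$.

**Live actions can imitate $\pi$.** Let $\bar\varrho=\min\{\varrho,T^5\}$. By (C1), $\mathbb E(\varrho-\bar\varrho)\le\mathbb E\varrho^2/T^5\le\delta$.

For player $i$, consider the constant function $1$ and the at most $2^{4T^2}$ functions $U_i(\cdot,\xi_{-i})$. For each such function $f$, Hoeffding's inequality gives
$$\Big|\frac1D\sum_a\bar\varrho(\Xi_i(a))\,f(\Xi_i(a))-\mathbb E_\pi f\Big|\le2\delta$$
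except with probability $2\mathrm e^{-T^4/2}$. With probability $1-o(1)$, this holds for all $i$ and $f$. Deleting the frozen actions changes the average by at most $T^{13}T^5/D=\delta$.

Let $x_i^*$ be the distribution on live actions proportional to $\bar\varrho(\Xi_i(a))$. The case $f=1$ shows that normalizing costs at most $3\delta$. Thus
$$\Big|\sum_ax_i^*(a)\,U_i(\Xi_i(a),\xi_{-i})-\mathbb E_{\xi'\sim\pi}U_i(\xi',\xi_{-i})\Big|\le6\delta\quad\text{for all }i,\ \xi_{-i}.\tag{4}$$
Both $x^*$ and the event (4) are determined by $\mathcal F_{T+1}$.

**The output avoids exceptional profiles.** Call a joint action $a$ *bad* if $\Xi(a)$ contains an atypical label or lies in $\mathcal E$. The output $\sigma$ depends only on the coordinates $I_T$ of the table, whereas $\mathcal E$ depends only on the other coordinates. Therefore $\mathbb E\,\sigma(\text{bad})\le TD\tau+\tau$. By Markov's inequality, with probability $1-o(1)$,
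$$\mathbb E[\sigma(\text{bad})\mid\mathcal F_{T+1}]\le\delta.\tag{5}$$

**Conclusion.** Fix a table for which (3), (4) and (5) hold. We always have $\mathcal R_U\ge-2n'$. By (4), (C3) and (5),
$$\begin{aligned}\frac1{n'}\sum_i\big(u_i^{T+1}(x_i^*,\sigma_{-i})-u_i^{T+1}(\sigma)\big)&\ge\frac1{n'}\,\mathbb E\Big[\sum_a\sigma(a)\,\mathcal R_U(\Xi(a))\,\Big|\,\mathcal F_{T+1}\Big]-6\delta\\&\ge\gamma-9\delta.\end{aligned}$$
By (3), the corrections reduce this by at most $10T^{-2}$. Accounting for the factor $1/2$ in $\tilde u^{T+1}$ proves the lemma. ∎

### A.2 Proof of Lemma A.3

Let $C_0$ be a sufficiently large absolute integer, and set
$$\beta^2=C_0\ln T,\qquad E=\lfloor N/C_0\rfloor,\qquad h=\lceil T/E\rceil,\qquad k=2h,$$
$$\mu=\frac{\beta}{\sqrt{Nk}},\qquad\kappa=\frac{N-1}{3\beta^3\sqrt k}.$$
Then $Ek\le4T$, $k\le8C_0T/N$ and $\mu\le1$.

We call a quantity *negligible* if it is at most $T^{O(1)}\mathrm e^{-\Omega(\beta^2)}$, with implied constants independent of $C_0$. We choose $C_0$ so that each negligible total below is at most $\tau$. For independent signs, we use Hoeffding's inequality in the form
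$$\Pr\big(|\langle w,\xi-\mathbb E\xi\rangle|\ge s\big)\le2\exp\!\big(-s^2/(2\|w\|_2^2)\big).\tag{6}$$

A *matching matrix* is a $k\times k$ block-diagonal matrix whose blocks are $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ or $(0)$. The *turn* of a block is a quarter rotation of its two coordinates, or a sign change of its single coordinate. The powers of a turn act transitively on the sign patterns of the block.

The next lemma supplies the bounded payoffs.

**Lemma A.4.** *[Proved in Section A.3.] Let $J$ be a matching matrix. Let $\pi$ be a product distribution on $\{\pm1\}^k$ whose mean $m$ has $\|m\|_\infty\le\mu$. There is an $N$-player label game $G^J$ with payoffs in $[-1,1]$ such that:*

1. *Applying the turn of any block to all $N$ labels leaves every payoff unchanged.*
2. *Every profile $\xi$ satisfies $\mathcal R_{G^J}(\xi)\ge\kappa\,m^\top JS-\tau$, where $S=N^{-1/2}\sum_j\xi_j$.*

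**The stage game.** Let $J_1$ be the matching matrix with pairs $(1,2),(3,4),\dots$. Let $J_2$ have pairs $(2,3),(4,5),\dots$ and singletons $1$ and $k$. Let $\pi$ have independent coordinates with means
$$m_t=\mu\min\{1,(k+1-t)/h\},\qquad1\le t\le k.$$
Define
$$z_j=\frac{1}{N\mu h}\Big(\xi_{j,h+1}+2\sum_{t=h+2}^k\xi_{j,t}\Big),\qquad Z=\sum_jz_j,$$
$$g=\kappa\mu^2\sqrt N,\qquad b=\frac{\kappa\mu}{\sqrt N}.$$
The variable $z_j$ has mean $1/N$ under $\pi$, and its coefficient vector has squared norm at most $8/(N\beta^2)$.

Let $\varphi$ vanish on $(-\infty,1]$ and have derivative $\varphi'(Z)=\min\{1,4(Z-1)\}$ for $Z\ge1$. The stage payoffs are
$$H_j=G_j^{J_1}+G_j^{J_2}+b\,\xi_{j,1}-g\big(\varphi(Z)-\varphi(Z-z_j)\big).\tag{7}$$
Since $b\le1/3$ and $g|z_j|\le2b$, we have $|H_j|\le3$.

With $m_0=m_{k+1}=0$,
$$\kappa\,m^\top(J_1+J_2)S=\kappa\sum_{t=1}^k(m_{t+1}-m_{t-1})S_t=\kappa\mu S_1-gZ.$$
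The term $b\,\xi_{j,1}$ has total gain $b(N\mu-\sqrt NS_1)=g-\kappa\mu S_1$. By Lemma A.4, the first three terms of (7) therefore have total gain at least $g(1-Z)-2\tau$.

In the last term, $\varphi(Z-z_j)$ does not depend on $\xi_j$, and $\varphi'$ is 4-Lipschitz. Write $z_j'$ for the value of $z_j$ after the deviation. The total gain of this term is
$$g\sum_j\big(\varphi(Z)-\mathbb E\,\varphi(Z+z_j'-z_j)\big)\ge g\,\varphi'(Z)(Z-1)-2g\sum_j\mathbb E(z_j'-z_j)^2.$$
Suppose that $|z_j|\le1/(10\sqrt N)$ for all $j$. Then the last sum is at most $8/\beta^2+(N^{-1/2}+1/10)^2\le1/32$, and so
$$\mathcal R_H\ge g(1-Z)(1-\varphi'(Z))-g/16-2\tau.$$
The product $(1-Z)(1-\varphi'(Z))$ is always at least $-1/16$, and it exceeds $1/2$ when $Z<1/2$. Consequently,
$$\mathcal R_H\ge-\frac g8-2\tau\ \text{ for all }Z,\qquad\mathcal R_H\ge\frac{7g}{16}-2\tau\ \text{ if }Z<\frac12.\tag{8}$$

**The full game.** Split $2N$ players into two groups of $N$. A label now consists of $E$ stages of $k$ coordinates each, so $K=Ek\le4T$. The distribution $\pi$ is the product of $E$ copies of the one above.

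The *progress* of a group is the largest index of a stage in which its statistic $Z$ is at least $1/2$, or zero if there is no such stage. If one group has progress $P$, the other group receives the payoffs $H_j/3$, evaluated on its own labels in stage $\min\{E,P+1\}$. A deviation thus never changes the stage that determines the deviator's payoff.

Call a label *typical* if $|z_j|\le1/(10\sqrt N)$ in every stage. By (6), a uniform label is atypical with probability at most $2E\mathrm e^{-\beta^2/1600}$, which is negligible.

For $0\le t\le T$, write $t=(e-1)(h+1)+s$ with $0\le s\le h$. Since $T<E(h+1)$, we have $1\le e\le E$. Let $I_t$ consist of all stages before stage $e$ and the first $s$ coordinates of stage $e$.

**Condition (C1).** We have
$$\mathbb E\varrho^2\le(1+\mu^2)^{Ek}\le\exp(E\beta^2/N)\le T.$$

**Condition (C2).** Fix a typical label $\xi_i$ and any values of $\xi_{-i}[I_t]$, with $e$ and $s$ as above. In stage $e$ and all later stages, the statistics $Z$ involve only coordinates outside $I_t$. Player $i$ contributes at most $1/10$ in absolute value to each of them. By (6), they are all below $1/2$, for both groups, except with negligible probability.

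When they are, $U_i$ equals a modified payoff $\tilde U_i\in[-1,1]$. In $\tilde U_i$, progress is computed from the stages before $e$ only, and the $\varphi$-term of stage $e$ is deleted. It suffices to show that
$$V_{i,t}=\mathbb E[\tilde U_i\mid\xi_i,\xi_{-i}[I_t]]$$
depends on $\xi_i$ only through $\xi_i[I_{t+1}]$.

The stage used by $\tilde U_i$ is at most $e$ and is determined by $\xi_{-i}[I_t]$. If it precedes $e$, then $\tilde U_i$ depends only on coordinates in $I_t$. Otherwise,
$$3\tilde U_i=G_i^{J_1}+G_i^{J_2}+b\,\xi_{i,1},$$
evaluated in stage $e$.

Treat each matching separately, and consider a block whose coordinates all exceed $s$. Its turn preserves the conditional law of the other players' labels. By Lemma A.4(1) and transitivity, the conditional expectation of that matching's payoff does not depend on player $i$'s signs in the block. Every other block lies within the first $s+1$ coordinates. These coordinates, including the first, belong to $I_{t+1}$.

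**Condition (C3).** Let $\mathcal E$ be the event that some group has $Z\ge1/2$ in stage $E$. It depends only on coordinates outside $I_T$, and its probability is negligible by (6).

Take a profile of typical labels outside $\mathcal E$. The two groups have progress $P'\le P<E$. The group with progress $P'$ plays stage $P+1>P'$, so its statistic there is below $1/2$. Applying (8) to both groups gives
$$3\,\mathcal R_U\ge\frac{7g}{16}-\frac g8-4\tau\ge\frac g4.$$
Hence (C3) holds with
$$\gamma=\frac{g}{24N}=\frac{N-1}{72\,\beta\,(Nk)^{3/2}}\ge\frac{N}{144\,\beta\,(8C_0T)^{3/2}}.$$
This value is at most one and has the required order. ∎

### A.3 Proof of Lemma A.4

**The payoffs.** Let $\mathrm{cl}(y)=\max\{-1,\min\{1,y\}\}$. We use $A=2N+2k\le9T$ *monitors* $\alpha$, two for each player $i$ and two for each coordinate $t$. Player $j$'s contributions to them are
$$f_j^{(i,\pm)}=\pm\,\mathrm{cl}\Big(\frac{\xi_i^\top J\xi_j}{\beta\sqrt k}\Big),\qquad f_j^{[t,\pm]}=\pm\,\xi_{j,t}.$$
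Put $Y^\alpha=N^{-1/2}\sum_jf_j^\alpha$ and $Y^*=\max_\alpha Y^\alpha$. Then $\|S\|_\infty\le Y^*\le\sqrt N$. Because $J$ is skew-symmetric and $\mathrm{cl}$ is odd,
$$f_j^{(j,\pm)}=0,\qquad\sum_jY^{(j,+)}=0.\tag{9}$$

Give an extra mode $0$ the weight $1$, and give monitor $\alpha$ the weight $\exp(Y^\alpha-\beta^2)$. Let $p$ be the normalized weight vector, and let $q=1-p_0$.

Define $p^j$ in the same way after removing player $j$. That is, replace $Y^\alpha$ by $Y^\alpha-f_j^\alpha/\sqrt N$, and give the monitors $(j,\pm)$ weight zero. Then $p^j$ does not depend on $\xi_j$. Set
$$G_j^J=p_0^j\;\mathrm{cl}\Big(\frac{Y^{(j,+)}}{3\beta^2}\Big)-\sum_{\alpha\ne0}p_\alpha^jf_j^\alpha\in[-1,1].$$

A turn preserves every product $\xi_i^\top J\xi_j$ and permutes the coordinate monitors. This proves part 1.

For part 2, let $d_{j,\alpha}\in[-2,2]$ be player $j$'s gain from deviating to $\pi$ when its payoff is $-f_j^\alpha$. Define $d_{j,0}$ likewise for the payoff $\mathrm{cl}(Y^{(j,+)}/(3\beta^2))$. Then
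$$\mathcal R_{G^J}=\sum_j\Big(p^j_0d_{j,0}+\sum_{\alpha\ne0}p_\alpha^jd_{j,\alpha}\Big).$$

We use the following fact twice. Let $X=\langle w,\xi'\rangle$, where $\xi'\sim\pi$ and $\|w\|_\infty\le1/(\beta\sqrt k)$. By (6),
$$|\mathbb EX|\le N^{-1/2},\qquad|X|\le\sqrt k,\qquad\Pr(|X|>1)\le2\mathrm e^{-\beta^2/8}.\tag{10}$$

**Replacing $p^j$ by $p$.** Nonzero nonnegative vectors $W,W'$ have normalizations within $2\|W-W'\|_1/\|W\|_1$ of each other in $\ell_1$. Since $\mathrm e^{1/\sqrt N}-1\le2/\sqrt N$,
$$\|p^j-p\|_1\le\frac{4q}{\sqrt N}+2p_{(j,+)}+2p_{(j,-)}.$$
Summing over $j$, we see that replacing every $p^j$ by $p$ changes the total gain by at most $12q\sqrt N$.

**The monitors.** After player $j$ deviates, the mean of $f_j^\alpha$ is at most $\beta/\sqrt N$ in absolute value. For coordinate monitors this follows from $\mu\le\beta/\sqrt N$, and for player monitors it follows from (10). Hence $\sum_jd_{j,\alpha}\ge\sqrt N(Y^\alpha-\beta)$.

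The average of the $Y^\alpha$ with weights proportional to $\exp(Y^\alpha)$ is at least $Y^*-\ln A$. Therefore
$$\sum_{\alpha\ne0}p_\alpha\sum_jd_{j,\alpha}\ge q\sqrt N\,(Y^*-\ln A-\beta).$$

**Mode 0.** Let $\Gamma=\kappa\,m^\top JS$. Then $|\Gamma|\le\kappa k\mu Y^*\le\sqrt N\,Y^*/2$. We claim that $p_0\,|\sum_jd_{j,0}-\Gamma|$ is negligible.

If $Y^*>2\beta^2$, then $p_0\le\mathrm e^{-\beta^2}$, and the other factor is at most $3N$.

If $Y^*\le2\beta^2$, the outer truncation is inactive at $\xi$. By (9), the mode-0 payoffs then sum to zero. Put $S^j=S-\xi_j/\sqrt N$, so that $\|S^j\|_\infty\le3\beta^2$. When player $j$ deviates to $\xi'$, its mode-0 payoff equals
$$X_j=\frac{\xi'^\top JS^j}{3\beta^3\sqrt k}$$
unless the outer truncation or one of the $N-1$ inner truncations is active. Fact (10) applies to $X_j$ and to each inner argument, so this exception has a negligible effect on the expectation. Finally, $\sum_jS^j=(N-1)S$ gives $\sum_j\mathbb EX_j=\Gamma$. This proves the claim.

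**Combining the estimates.** We have $p_0\Gamma\ge\Gamma-q\sqrt N\,Y^*/2$. Up to a negligible error, it follows that
$$\mathcal R_{G^J}\ge\Gamma+q\sqrt N\,\big(Y^*/2-\ln A-\beta-12\big).$$
If $Y^*\ge\beta^2/2$, the bracket is nonnegative for large $C_0$. Otherwise $q\le A\mathrm e^{-\beta^2/2}$, and the last term is negligible. In both cases $\mathcal R_{G^J}\ge\Gamma-\tau$. ∎

## B Convergence Result of SD-RM

We use three lemmas, all proved in Section B.1. Write $f_a(z)=F(x(z))_a$, and let $\mathcal B$ be the Bregman divergence of $\Psi$. Unmarked norms are Euclidean for vectors and Frobenius for matrices.

**Lemma B.1.** *If all blocks of $z$ and $z'$ are unit vectors, then for every $v$,*
$$\|\nabla f_a(z)\|\le4\Delta,\qquad\|\nabla f_a(z)-\nabla f_a(z')\|\le44\Delta\|z-z'\|,$$
$$|f_a(z+v)-f_a(z)|\le4\Delta\|v\|,\qquad|f_a(z+v)-f_a(z)-\langle\nabla f_a(z),v\rangle|\le22\Delta\|v\|^2.$$

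**Lemma B.2.** *Let $\theta,\theta'\in\Theta$ be positive, and let $\lambda,\omega$ be defined from $\theta$ as in Step 5. Then $v'=(\sqrt{\theta'}-\sqrt\theta)/\sqrt\lambda$ satisfies $\|v'\|_\omega^2\le\mathcal B(\theta',\theta)$.*

**Lemma B.3.** *If $\theta$ is positive, Step 7 has a solution.*

*Proof of Theorem 5.1.* Suppose that $\mathrm{val}>2\rho$, so that $2\rho\le\Delta$. Mix a maximizer in the definition of $\mathrm{val}$ with the uniform vector, giving the latter weight $\rho/(2\Delta)$. Since $|F_a|\le\Delta$, the resulting positive vector $\theta^\circ$ lies in the regret domain. The minimizer in Step 4 therefore exists. It is positive because the entropy has infinite slope at zero. By Lemma B.3, the algorithm is well defined.

We show that the run with parameter $L$ reaches $\mathrm{val}\le2\rho$ whenever
$$\rho\ge1500\,Ln\Delta\,r^{3/2}.\tag{11}$$
Suppose that it does not. Let $\theta^1,\dots,\theta^{K+1}$ be the successive minimizers, and take $\theta^\circ$ for the final domain.

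Each block of $\theta^\circ$ has mass at least $\rho/(2n\Delta)$, which is at least $K^{-3/2}$ by (11). Hence $\Psi(\theta^\circ)\le\frac32\mathrm e\Lambda\ln K$. Everywhere on $\Theta$, we have $\Psi\ge-\Lambda-\mathrm e\Lambda$. The domains are nested, so first-order optimality gives, for $s<t$,
$$\mathcal B(\theta^t,\theta^s)\le\Psi(\theta^t)-\Psi(\theta^s),\qquad\Psi(\theta^{K+1})-\Psi(\theta^1)\le G:=7\Lambda L=rK/2.\tag{12}$$

**Iterations without an update in Step 8.** Write $\theta^{t+1}=\lambda(z+v')^2$, with $v'$ as in Lemma B.2, and suppose that $\|v'\|_\omega^2\le r$. By (1), $\langle\lambda(z+v)^2,F^1\rangle=0$. Subtracting this and using (2) yields
$$\begin{aligned}\langle\theta^{t+1},F^1\rangle={}&\alpha\big(\|v'\|_\omega^2-\|v\|_\omega^2\big)-\big\langle\alpha\omega-\lambda F^0,(v'-v)^2\big\rangle\\&+2\big\langle v'-v,\sqrt\lambda\,q\big\rangle+\big\langle\lambda(F^1-F^0),v'^2-v^2\big\rangle.\end{aligned}$$
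The first term is at most $\alpha_0r=\rho/4$, and the second is nonpositive. The third is at most $4\sqrt r\,\|q\|<\rho/2$. Since $\|v\|^2\le nr$, Lemma B.1 bounds the fourth by $8\Delta\sqrt n\,r^{3/2}\le\rho/4$.

This contradicts $\langle\theta^{t+1},F^1\rangle\ge\rho$. Thus $\mathcal B(\theta^{t+1},\theta^t)>r$. By (12), fewer than $K/2$ iterations are of this kind.

**Iterations with an update in Step 8.** Let $z^t$ be the vector $z$ of iteration $t$. Let $H_t$ be the matrix with rows $\sqrt{\theta_a^t}\,\nabla f_a(z^t)$, and let $H_0=0$. Put $W_s^*=H_s-H_{s^-}$, so that $H_t=\sum_{s\in P(t)}W_s^*$. We track
$$\Phi=\sum_{s=1}^K\|W_s-W_s^*\|^2.$$

Lemma B.2 gives $\|\sqrt{\theta^t}-\sqrt{\theta^s}\|^2\le\mathcal B(\theta^t,\theta^s)$. Normalizing a vector at most doubles its distance from a unit vector, so the lemma also gives $\|z^t-z^s\|^2\le4n\,\mathcal B(\theta^t,\theta^s)$. By Lemma B.1,
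$$\|H_t\|\le4\Delta,\qquad\|H_t-H_s\|\le92\Delta\sqrt{n\,\mathcal B(\theta^t,\theta^s)}\quad(1\le s<t).$$
The intervals $(s^-,s]$ have at most $L+1$ different lengths, and those of equal length are disjoint. By (12), the initial value of $\Phi$ is at most
$$(L+1)(16+92^2nG)\Delta^2\le17000\,LnG\Delta^2.$$

By (11), the rows of $H_t$ lie in the balls of Step 6. That step therefore changes $\Phi$ by
$$\big(\|M-H_t\|^2-\|M'-H_t\|^2\big)/|P(t)|\le0.$$

In Step 8, Lemma B.1 gives $q=(H_t-M)v+\zeta$ with $\|\zeta\|\le22\Delta nr$. When an update occurs, (11) implies $\|\zeta\|\le\|q\|/4$. The update changes $\Phi$ by at most
$$\frac{-2\langle q-\zeta,q\rangle+\|q\|^2}{nr|P(t)|}\le-\frac{\|q\|^2}{2nrL}\le-\frac{\rho^2}{128\,nLr^2}.$$
The number of updates is thus at most
$$17000\cdot128\cdot\frac Gr\Big(\frac{Ln\Delta r^{3/2}}{\rho}\Big)^2\le\frac K2.$$
The two kinds of iteration total fewer than $K$, which is a contradiction.

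**Counting queries.** Put $y_\rho=\Lambda(n\Delta/\rho)^{2/3}$. Condition (11) holds for some $L$ with $2^L=O(y_\rho\ln^{5/3}y_\rho)$. All runs at level $\rho$ together then use at most $4\cdot2^L$ queries. Each level is at most half of the previous one, and every level started while $\mathrm{val}>\varepsilon$ exceeds $\varepsilon/4$. Summing the resulting geometric series proves the theorem. ∎

### B.1 Proofs of Lemmas B.1–B.3

*Proof of Lemma B.1.* Let $e_j=z_j/\|z_j\|$ and $\chi=\bigotimes_je_j$. Then $f_a=\langle\chi,U\chi\rangle$ for a diagonal matrix $U$ with entries in $[-\Delta,\Delta]$.

Differentiate in direction $v$ at a point where every $\|z_j\|\ge1/2$. We have $e_j'\perp e_j$, $\|e_j'\|\le2\|v_j\|$ and $\|e_j''\|\le12\|v_j\|^2$. The terms of $\chi'$ are mutually orthogonal, and so are the mixed terms of $\chi''$. Hence $\|\chi'\|\le2\|v\|$ and $\|\chi''\|\le(12+4\sqrt2)\|v\|^2\le18\|v\|^2$.

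At such points, the gradient of $f_a$ has norm at most $4\Delta$, and its Hessian has operator norm at most $44\Delta$. This proves the claims for displacements of norm at most $1/2$. For larger displacements, they follow from $|f_a|\le\Delta$ and the gradient bound. ∎

*Proof of Lemma B.2.* The entropy contributes
$$\mathrm{KL}(\theta'\|\theta)\ge\|\sqrt{\theta'}-\sqrt\theta\|^2=\sum_a\lambda_av_a'^2.$$
In block $i$, put $s_a=\theta_a'/\theta_a$ and $w_a=\theta_a^p/\sum_{b\in\mathcal A_i}\theta_b^p$. Since $D^{1-p}\le\mathrm e$, we have $w_a\ge\theta_a/(\mathrm e\lambda_a)$. The Bregman divergence of $-\ln\sum_{a\in\mathcal A_i}\theta_a^p$ is
$$\begin{aligned}-\ln\sum_aw_as_a^p+p\sum_aw_a(s_a-1)&\ge\sum_aw_a\big(1-p+ps_a-s_a^p\big)\\&\ge(1-p)\sum_aw_a(\sqrt{s_a}-1)^2\ \ge\ \frac{\|v_i'\|^2}{\mathrm e\Lambda}.\end{aligned}$$
The second inequality is the weighted AM–GM inequality $(2p-1)s+2(1-p)\sqrt s\ge s^p$. Multiplying by $\mathrm e\Lambda/n$, summing over $i$ and adding the entropy term proves the lemma. ∎

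*Proof of Lemma B.3.* Let $\alpha_1=\max\{\alpha_0,\max_a\lambda_aF_a^0/\omega_a\}$. For large $\alpha$, the linear system in (2) is nonsingular and its solution has $\|v\|_\omega^2<r$. Let $\alpha^*\ge\alpha_1$ be the least number such that this holds throughout $(\alpha^*,\infty)$. By compactness, the system at $\alpha^*$ has a solution with $\|v\|_\omega^2\le r$.

If this solution has $\|v\|_\omega^2=r$, we are done. If the system is singular, we can add a kernel vector to reach $\|v\|_\omega^2=r$. Otherwise, continuity forces $\alpha^*=\alpha_1$, and it remains to exclude $\alpha_1>\alpha_0$.

In that case, take a coordinate $a$ that attains the maximum. It has $F_a^0\ge\alpha_1>\alpha_0$. Row $a$ of (2) reads $\sqrt{\theta_a}\,F_a^0=-(Mv)_a$. The row bound of Step 6 and $\|v\|^2\le nr$ then give $F_a^0\le\alpha_0$, a contradiction. ∎
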